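# A Direct Proof of the Optimal Transport Reduction for Means of Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Lacombe, Cuturi and Oudot showed that their convex barycenter problem for persistence diagrams (PDs) has the same minimizers as an ordinary optimal transport (OT) barycenter problem between measures of equal mass. We prove this theorem from one calculus lemma and one identity, by showing that both problems are solved by the same finite linear program. Existence of barycenters, bounds on their mass and localization of their support follow from the same argument, for every exponent $1<p<\infty$. The original article also asserts, as a corollary, that some barycenter is always a diagram. We show that this assertion is false, using three diagrams with four points in total.

## 1 Introduction

Topological data analysis (TDA) describes the shape of a dataset by a persistence diagram, a finite multiset of points above the diagonal of the plane. Diagrams are compared by partial matchings, in which unmatched points are sent to the diagonal.

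**Averaging PDs.** A Fréchet mean of diagrams solves a non-convex problem [12]. Lacombe, Cuturi and Oudot [9] obtain a convex problem in two stages. They express the diagram metric as an OT cost [9, Prop. 1], and they minimize the resulting energy over all finite measures. Their main structural theorem [9, Prop. 6] identifies the minimizers with the barycenters of the input diagrams, once these are padded on the diagonal to a common mass. That theorem is our subject.

**Related work.** The proof in [9] obtains minimizers by compactness and shows by perturbation that they absorb all the mass of each input. It then compares each of the two energies with a third one. Localization of the support is imported from [4], and a linear program is derived last. Divol and Lacombe [6, Prop. 3.7 and §4] treat more general measures, through a Wasserstein distance on a quotient space and the theory of Wasserstein barycenters. Heinemann, Klatt and Munk [8] prove analogous structural results when deleting mass has a constant price, using a dummy point and multi-marginal transport.

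Our main tool, gluing plans along a candidate barycenter, is the standard link between barycenters and multi-marginal transport [1, 3, 14]. Selections of points and their means come from [10, 12].

**Contributions.** We start from the linear program and modify the gluing in one respect: mass that different plans draw from the diagonal is never glued together. A single identity then gives the minimizers of both energies (Proposition 2). This removes the third energy, the compactness argument for barycenters, the quotient metric and all imported theorems on barycenters. Existence, the mass bounds and localization need no separate treatment beforehand.

We also reprove [9, Prop. 1] from first principles. That argument is classical, and we claim no novelty for it.

One assertion of [9] is not recovered, because it is false. Part (ii) of the corollary to [9, Prop. 6] says that the relaxation is tight, meaning that some minimizer is a diagram. The claim reappears in [6, Thm. 4.4]. We prove it for two diagrams and refute it for three or more (Proposition 3). Emami and Pass [7] found the corresponding failure for ordinary Wasserstein barycenters, with nine points obtained by computer search.

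**Notations.** We write $|\mu|$ for the total mass of a measure $\mu$. Brackets $\langle\cdot,\cdot\rangle$ denote a dot product or an integral. All measures are finite, non-negative and Borel.

## 2 Background on OT and TDA

**Ground space.** Let $\Omega=\{x=(x^-,x^+)\in\mathbb R^2: x^-<x^+\}$, and let $\mathcal X=\Omega\cup\{\Delta\}$, where $\Delta$ is an isolated point standing for the diagonal. Let $\pi_\Delta$ be the orthogonal projection onto the diagonal. For $1\le p<\infty$ and $x,y\in\Omega$, set
$$
c(x,y)=\|x-y\|_p^p,\qquad c(x,\Delta)=c(\Delta,x)=\|x-\pi_\Delta(x)\|_p^p=2^{1-p}|x^+-x^-|^p,\qquad c(\Delta,\Delta)=0 .
$$

**OT.** For measures $\mu,\nu$ of equal mass on $\mathcal X$, let $\Pi(\mu,\nu)$ be the set of *plans*, that is, measures on $\mathcal X^2$ with marginals $\mu$ and $\nu$. The transport cost is
$$
\mathbf L_c(\mu,\nu)=\min_{P\in\Pi(\mu,\nu)}\langle P,c\rangle\in[0,\infty].
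$$
The minimum is attained, as it is for every continuous non-negative cost on a Polish space [13, Thm. 4.1]. We use no other result of OT theory.

**Persistence diagrams.** A diagram is a finite sum of unit Dirac masses on $\Omega$, with repetitions allowed. A partial matching between two diagrams pays $c(x,y)$ for each matched pair and $c(x,\Delta)$ for each unmatched point. The least total payment is $d_p(D_1,D_2)^p$.

## 3 Diagram metrics as Optimal Transport

**Proposition 1** ([9, Prop. 1]). *For $1\le p<\infty$ and any diagrams $D_1,D_2$,*
$$
d_p(D_1,D_2)^p=\mathbf L_c\big(D_1+|D_2|\delta_\Delta,\ D_2+|D_1|\delta_\Delta\big).
$$

Partial matchings are exactly the integer plans, and moving mass around cycles turns an optimal plan into an integer one. The proof is in §7.1. The proof of Proposition 2 below does not use this result.

## 4 Barycenters for persistence diagrams

**Two energies.** Fix $1<p<\infty$; the case stated in [9] is $p=2$. Let $D_1,\dots,D_N$ be diagrams of masses $m_1,\dots,m_N$. Put $m_{\rm tot}=\sum_i m_i$ and $\widehat D_i=D_i+(m_{\rm tot}-m_i)\delta_\Delta$. For a measure $\mu$ on $\Omega$, define
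$$
\mathcal E(\mu)=\sum_{i=1}^N\mathbf L_c\big(\mu+m_i\delta_\Delta,\ D_i+|\mu|\delta_\Delta\big),
\qquad
\mathcal G(\mu)=\frac1N\sum_{i=1}^N\mathbf L_c\big(\mu+(m_{\rm tot}-|\mu|)\delta_\Delta,\ \widehat D_i\big).
$$
The domain of $\mathcal E$ consists of all measures on $\Omega$, and its minimizers are called *barycenters*. The domain of $\mathcal G$ consists of those with $\max_i m_i\le|\mu|\le m_{\rm tot}$.

**Selections.** A *selection* is a tuple $t=(t_1,\dots,t_N)$ with $t_i\in S_i:=\operatorname{supp}(D_i)\cup\{\Delta\}$. Let $o=(\Delta,\dots,\Delta)$, and let $T$ be the finite set of all other selections. A *singleton* is a selection with exactly one entry in $\Omega$. For $z\in\mathcal X$, put
$$
f_t(z)=\sum_{i=1}^N c(z,t_i).
$$

**Lemma 1.** *For $t\in T$, the function $f_t$ has a unique minimizer $z_t$ on $\Omega$. If $t$ is a singleton, then moreover $f_t(z_t)<f_t(\Delta)$.*

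Write $\kappa_t=f_t(z_t)$ and consider the linear program
$$
V=\min_{w\in W}\langle\kappa,w\rangle,\qquad
W=\Big\{w\in\mathbb R_+^T:\ \sum_{t:\,t_i=x}w_t=D_i(\{x\})\ \text{ for all } i \text{ and } x\in\operatorname{supp}(D_i)\Big\}. \tag{1}
$$
The polytope $W$ is compact. It is non-empty because the constraints can be met with singletons alone. Each $w\in W$ defines a measure $\mu_w=\sum_{t\in T}w_t\delta_{z_t}$ on $\Omega$.

**Proposition 2** (Main theorem; contains [9, Prop. 6]). *The energies $\mathcal E$ and $\mathcal G$ have the same minimizers. These are exactly the measures $\mu_w$ with $w$ optimal in (1), and $\min\mathcal E=N\min\mathcal G=V$.*

The proof, in §7.2, cuts a candidate $\mu$ into pieces according to where its $N$ plans send each piece. Mass drawn from the diagonal is assigned to singletons. Moving the piece labelled $t$ to $z_t$, and deleting the piece labelled $o$, strictly lowers the cost unless it changes nothing.

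**Corollary** (Structure of barycenters).

1. *Barycenters exist. Each has finite support and mass between $\max_i m_i$ and $m_{\rm tot}$. Each point of its support is the unique minimizer on all of $\mathcal X$ of some $f_t$.*
2. *The minimum of $\mathcal E$ over diagrams equals the minimum of $\langle\kappa,w\rangle$ over the integer points of $W$.*
3. *If at most two of the $D_i$ are non-empty, some barycenter is a diagram.*

Part 1 contains the localization statement of [9].

**The exponent $p=1$.** The restriction $p>1$ is necessary. Take $p=1$, $D_1=\delta_x$ and $D_2=D_3=0$, and put $g=c(\cdot,\Delta)$. Since $c(z,y)\ge g(y)-g(z)$, every $\mu$ of finite energy satisfies
$$
\mathcal E(\mu)\ge\big(g(x)-\langle\mu,g\rangle\big)+2\langle\mu,g\rangle=\mathcal E(0)+\langle\mu,g\rangle .
$$
The only barycenter is therefore $0$, which is outside the domain of $\mathcal G$.

## 5 Examples

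**A barycenter that is not a diagram.** By part 2 of the Corollary, the relaxation is tight exactly when (1) has an integer optimum. This can fail.

**Proposition 3.** *Let $p=2$ and*
$$
D_1=\delta_{(-2,2)}+\delta_{(-26,42)},\qquad D_2=\delta_{(-2,0)},\qquad D_3=\delta_{(0,2)} .
$$
*The barycenter is unique, consists of four atoms of mass $1/2$, and has energy $4639/3$. The least energy of a diagram is $4640/3$.*

*More generally, for $p=2$ and every $N\ge3$, there are inputs with $m_{\rm tot}=4$ for which no barycenter is a diagram. There are none with $m_{\rm tot}\le3$.*

The computation, in §7.3, can be checked by hand. Allowing infinite diagrams, as in [6], does not close the gap, since such a diagram with finite energy is a $d_2$-limit of its finite subdiagrams.

**Where total unimodularity fails.** The argument in [9] notes that the constraint matrix attached to each single diagram is totally unimodular. It would need this property for all the constraints taken together. In our example the full matrix has a minor equal to $-2$.

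## 6 Conclusion

The two barycenter problems of [9] have the same solutions because both reduce to the program (1). The reduction needs only that each selection has a unique mean, and that an isolated point is served more cheaply by its mean than by the diagonal. Fréchet means among diagrams correspond to the integer version of (1), whose value can be strictly larger. We have not determined the largest possible ratio between the two values.

## 7 Supplementary material

### 7.1 Omitted proofs from Section 3

**Lemma 2** (Classical; see [5, 11]). *Consider the non-negative matrices with prescribed integer row and column sums. If this set is non-empty, every linear cost on it has an integer minimizer.*

*Proof.* Choose a minimizer $P$ with the fewest non-integer entries. View these entries as the edges of a bipartite graph on rows and columns. The sums are integers, so no vertex has degree one. Hence, if there is an edge, there is a cycle, necessarily of even length.

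Let $H$ have entries $+1$ and $-1$ alternately along the cycle, and $0$ elsewhere. Both $P\pm\varepsilon H$ are feasible for small $\varepsilon$, so $H$ has zero cost. Increase $\varepsilon$ until an entry of $P+\varepsilon H$ on the cycle first becomes an integer. The result is a minimizer with fewer non-integer entries, a contradiction. ∎

*Proof of Proposition 1.* Write plans as matrices, with one row for each point of $D_1$, one column for each point of $D_2$, and a last row and column for $\Delta$. Repeated points get separate rows or columns, which does not affect the optimal cost.

Every row and column other than the last sums to $1$. An integer plan therefore pairs each point with a point of the other diagram or with $\Delta$, and so defines a partial matching of the same cost. Conversely, a partial matching with $k$ pairs defines an integer plan, with entry $k$ at $(\Delta,\Delta)$. Lemma 2 concludes. ∎

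### 7.2 Omitted proofs from Section 4

*Proof of Lemma 1.* Suppose $t$ has $k\ge1$ entries in $\Omega$. On $\Omega$, the function $f_t$ agrees with
$$
F(z)=\sum_{i:\,t_i\ne\Delta}\|z-t_i\|_p^p+(N-k)\,2^{1-p}|z^+-z^-|^p .
$$
This function is differentiable, strictly convex and coercive on $\mathbb R^2$, so it has a unique minimizer $z_t\in\mathbb R^2$.

Let $\varphi$ be the derivative of $|\cdot|^p$, which is odd and strictly increasing. At a point $z$ with $z^+\le z^-$, differentiate $F$ in the direction $(-1,1)$. Each $t_i\neq\Delta$ contributes $\varphi(z^+-t_i^+)-\varphi(z^--t_i^-)<0$, and the last term contributes at most $0$. Hence $z_t\in\Omega$.

If $t$ is a singleton with point $x$, then $f_t(\Delta)=F(\pi_\Delta(x))>F(z_t)$. ∎

*Proof of Proposition 2.* Let $\mathcal H$ be either $\mathcal E$ or $N\mathcal G$. We show that $\mathcal H$ has minimum $V$ and the announced minimizers.

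**From weights to measures.** Let $w\in W$. Summing the constraints over $x$ gives $m_i=\sum_{t:\,t_i\ne\Delta}w_t$. Every $t\in T$ occurs in at least one of these $N$ sums, so
$$
\max_i m_i\le|\mu_w|\le m_{\rm tot}.
$$
Thus $\mu_w$ lies in the domain of $\mathcal H$. For any $r\ge|\mu_w|$, the measure
$$
\sum_{t\in T}w_t\,\delta_{(z_t,t_i)}+(r-|\mu_w|)\,\delta_{(\Delta,\Delta)}
$$
is a plan from $\mu_w+(r-|\mu_w|)\delta_\Delta$ to $D_i+(r-m_i)\delta_\Delta$. Take $r=|\mu_w|+m_i$ for $\mathcal E$, and $r=m_{\rm tot}$ for $N\mathcal G$. Summing the costs over $i$ gives
$$
\mathcal H(\mu_w)\le\langle\kappa,w\rangle. \tag{2}
$$

**From measures to weights.** Let $\mu$ lie in the domain of $\mathcal H$, and let $P_1,\dots,P_N$ be optimal plans for the $N$ terms of $\mathcal H(\mu)$. For $x\in S_i$, the measures $A\mapsto P_i(A\times\{x\})$ on $\Omega$ add up to $\mu$. Their densities $q_{i,x}$ with respect to $\mu$ therefore satisfy $\sum_{x\in S_i}q_{i,x}=1$ almost everywhere.

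For every selection $t$, including $o$, define a measure on $\mathcal X$ by
$$
\nu_t=\Big(\prod_{i=1}^N q_{i,t_i}\Big)\mu+a_t\delta_\Delta,\qquad
a_t=\begin{cases}P_i(\{(\Delta,t_i)\})&\text{if $t$ is a singleton with } t_i\ne\Delta,\\ 0&\text{if $t$ is not a singleton.}\end{cases}
$$
Then
$$
\sum_t\nu_t=\mu\ \text{ on }\Omega,\qquad\quad
\sum_t\nu_t\otimes\delta_{t_i}=P_i\ \text{ on }\mathcal X^2\setminus\{(\Delta,\Delta)\}. \tag{3}
$$
Over $\Omega$, both equalities follow by summing out the densities. At a point $(\Delta,x)$ with $x\ne\Delta$, only the singleton with $t_i=x$ contributes, and it contributes $P_i(\{(\Delta,x)\})$.

Put $w_t=|\nu_t|$ for $t\in T$. Evaluating (3) on $\mathcal X\times\{x\}$, for $x\in\operatorname{supp}(D_i)$, shows that $w\in W$. Since $c(\Delta,\Delta)=0$, integrating $c$ against (3) and summing over $i$ gives
$$
\mathcal H(\mu)=\langle\kappa,w\rangle+\sum_{t\in T}\int(f_t-\kappa_t)\,d\nu_t+\int f_o\,d\nu_o . \tag{4}
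$$
Only singletons put mass on $\Delta$. By Lemma 1, $f_t-\kappa_t$ vanishes at $z_t$ and is positive at $\nu_t$-almost every other point. Also $f_o>0$ on $\Omega$, which carries $\nu_o$. Hence
$$
\mathcal H(\mu)\ge\langle\kappa,w\rangle\ge V. \tag{5}
$$
Equality in the first inequality forces $\nu_t=w_t\delta_{z_t}$ for $t\in T$ and $\nu_o=0$. By (3), it then forces $\mu=\mu_w$.

**The minimizers.** If $w$ is optimal in (1), then (2) and (5) show that $\mu_w$ minimizes $\mathcal H$, with value $V$. Conversely, if $\mathcal H(\mu)=V$, both inequalities in (5) are equalities, so $\mu=\mu_w$ with $w$ optimal. ∎

*Proof of the Corollary.*

1. Only the last assertion remains to be shown. A support point is some $z_t$ with $w$ optimal and $w_t>0$. Split $t$ into singletons $s$, one for each entry in $\Omega$. Removing the weight $w_t$ from $t$ and adding it to each $s$ preserves the constraints. Optimality and Lemma 1 give $\kappa_t\le\sum_s\kappa_s<\sum_s f_s(\Delta)=f_t(\Delta)$. So $z_t$ is the unique minimizer of $f_t$ on $\mathcal X$.

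2. If $w$ is an integer point, then $\mu_w$ is a diagram and (2) applies. Conversely, let $\mu$ be a diagram. By Proposition 1, $\mathcal E(\mu)$ is the total cost of $N$ partial matchings. Each point $z$ of $\mu$, counted with multiplicity, has a selection $t$ of partners and pays $f_t(z)$. Each unmatched point of a $D_i$ defines a singleton $s$ and pays $f_s(\Delta)$. Counting the selections other than $o$ gives an integer $w\in W$, and $\langle\kappa,w\rangle\le\mathcal E(\mu)$ by Lemma 1.

3. If $N=1$, then $W$ is a single integer point. Otherwise we may assume $D_i=0$ for $i\ge3$. Adding the entry $w_o=m_{\rm tot}-|\mu_w|$ identifies $W$ with $\Pi(\widehat D_1,\widehat D_2)$, and Lemma 2 provides an integer optimum. ∎

### 7.3 Omitted proofs from Section 5

*Proof of Proposition 3.* Write points of $\Omega$ as $(u-h,u+h)$ with $h>0$. If the entries of $t$ in $\Omega$ have coordinates $(u_j,h_j)_{j\le k}$, then
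$$
f_t(u,h)=2\sum_{j}\big[(u-u_j)^2+(h-h_j)^2\big]+2(N-k)h^2 .
$$
The minimum is at $u=\frac1k\sum_j u_j$ and $h=\frac1N\sum_jh_j$. Substituting gives a form of the variance formula of [2, Thm. 7]:
$$
\kappa_t=2\Big(1-\frac1N\Big)\sum_jh_j^2-\sigma_t,\qquad
\sigma_t=\sum_{j<l}\Big[\frac4N\,h_jh_l-\frac2k\,(u_j-u_l)^2\Big]. \tag{6}
$$
For $w\in W$ we thus have $\langle\kappa,w\rangle=B-\langle\sigma,w\rangle$, where $B$ is $2(1-\frac1N)$ times the sum of $h^2$ over all input points.

**The example.** In the coordinates $(u,h)$, the points of $D_1$ are $\alpha=(0,2)$ and $\alpha'=(8,34)$. The point of $D_2$ is $\beta=(-1,1)$, and that of $D_3$ is $\gamma=(1,1)$. Hence $B=\frac43(4+1156+1+1)=4648/3$. Name each selection by its entries in $\Omega$. Singletons have $\sigma_t=0$, and the other values are as follows.

| $t$ | $\alpha\beta$ | $\alpha\gamma$ | $\alpha\beta\gamma$ | $\alpha'\beta\gamma$ | $\beta\gamma$ | $\alpha'\beta$ | $\alpha'\gamma$ |
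|---|---|---|---|---|---|---|---|
| $3\sigma_t$ | $5$ | $5$ | $8$ | $8$ | $-8$ | $-107$ | $-11$ |

Any two of the four selections with $\sigma_t>0$ share a point, so an integer $w$ uses at most one of them. The best integer value of $3\langle\sigma,w\rangle$ is therefore $8$, attained by a triple and a singleton. By the Corollary, the least energy of a diagram is $4640/3$.

Now assign the prices $1,0,4,4$ to $\alpha,\alpha',\beta,\gamma$. For every $t\in T$, the value $3\sigma_t$ is at most the total price of the points of $t$. Equality holds exactly for
$$
\alpha\beta,\qquad\alpha\gamma,\qquad\alpha'\beta\gamma,\qquad\alpha' .
$$
So $3\langle\sigma,w\rangle\le9$ on $W$, with equality exactly when $w$ is supported on these four selections. On that support, the constraints have a unique solution, in which all four weights are $1/2$. By Proposition 2, the unique barycenter is, in the original coordinates,
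$$
\tfrac12\Big(\delta_{(-3/2,\,1/2)}+\delta_{(-1/2,\,3/2)}+\delta_{(-28/3,\,44/3)}+\delta_{(-10/3,\,58/3)}\Big),
$$
and its energy is $4639/3$. The minor mentioned in §5 has rows $\alpha,\beta,\gamma$ and columns $\alpha\beta,\alpha\gamma,\alpha'\beta\gamma$.

**More diagrams.** For $N>3$, append $N-3$ empty diagrams and multiply every $h$ by $\sqrt{N/3}$. By (6), the values $\sigma_t$ are unchanged, so the gap persists.

**Fewer points.** Let $m_{\rm tot}\le3$. By part 3 of the Corollary, we may assume that three diagrams have one point each and the others are empty. By (6), $\sigma_{123}\ge\sigma_{12}+\sigma_{13}+\sigma_{23}$.

Take an optimal $w$, and let $\varepsilon$ be the least of its three pair weights. Subtract $\varepsilon$ from each pair, and add $\varepsilon$ to the triple and to each singleton. The new $w$ is feasible and still optimal, and one pair has weight zero.

All non-singleton selections still in use now contain a common point, so their total weight is at most $1$. Since singletons have $\sigma_t=0$, it follows that $\langle\sigma,w\rangle\le\max_{t\in T}\sigma_t$. An integer point attains this bound: take a maximizing selection and complete it with singletons. ∎
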